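# Noise-induced chaos of the Adam optimizer for non-vanishing learning rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich, Graeber, and Jentzen proved that Adam with non-vanishing learning rates converges to no random point, even for the loss $(\theta-x)^2$. The same holds for stochastic gradient descent (SGD) with or without momentum. For those methods, however, the remaining fluctuations are determined by the mini-batches: two runs on the same mini-batches merge. We ask whether this is also true for Adam and show that the answer changes at a critical learning rate.

Let the momentum parameters be $\alpha=1-\delta$ and $\beta=1-b\delta$ with $b\in(0,2)$ and $\delta$ small, and let the learning rate $\gamma\ge\delta$ be bounded. If $\gamma\ll\delta^{1/3}$, then runs on the same mini-batches merge exponentially fast. If $\gamma\gg\delta^{1/3}$, then Adam has a positive Lyapunov exponent of exact order $\gamma^{3/5}\delta^{4/5}$, and any two distinct runs on the same mini-batches are nearly uncorrelated. In that case no function of the mini-batches predicts the iterates appreciably better than the constant minimizer does. The results hold for every bounded non-degenerate data distribution and every fixed mini-batch size, at parameters for which Adam with exact gradients converges exponentially.

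## 1 Introduction

Deep neural networks are usually trained by SGD methods, very often by Adam [12], and the learning rates are frequently kept away from zero. Dereich, Graeber, and Jentzen [6] showed that Adam then fails to converge, already for the loss $\ell(\theta,x)=(\theta-x)^2$ with bounded i.i.d. data and bounded mini-batch sizes. More precisely, its iterates satisfy
$$\inf_{\vartheta}\ \limsup_{n\to\infty}\mathbb E\big[|\Theta_n-\vartheta|^2\big]>0,\tag{1}$$
where the infimum runs over all random variables $\vartheta$.

The proof of (1) rests on the fresh noise that enters in each step, so it does not distinguish Adam from non-adaptive methods. For the latter, (1) fails as soon as the target $\vartheta$ may move with the data. This is the content of the following elementary and well-known fact.

**Proposition 1.1 (Synchronization of SGD and momentum SGD).** *Let $\alpha\in[0,1)$, $0<\gamma<\frac{1+\alpha}{1-\alpha}$, and $x_1,x_2,\ldots\in\mathbb R$. For $\xi\in\mathbb R$ let $\Theta^\xi_0=\xi$, $\mathbb M^\xi_0=0$, and*
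$$\mathbb M^\xi_n=\alpha\mathbb M^\xi_{n-1}+2(1-\alpha)(\Theta^\xi_{n-1}-x_n),\qquad \Theta^\xi_n=\Theta^\xi_{n-1}-\gamma\mathbb M_n^\xi .$$
*Then $\Theta_n^\xi-\Theta_n^{0}\to0$ exponentially fast.*

Indeed, the difference solves a linear recursion with characteristic polynomial $t^2-(1+\alpha-2\gamma(1-\alpha))t+\alpha$, whose roots lie in the open unit disc.

This suggests a question about (1). *Is the non-convergence of Adam merely a response to the mini-batches, or does it persist when the target may be any sequence $\vartheta_n$ computed from the data?* We show that both cases occur and locate the transition up to a constant factor.

### 1.1 Synchronization and chaos for Adam

**Theorem 1.2 (Critical learning rate for chaos).** *Let $X_{n,j}$, $(n,j)\in\mathbb N^2$, be bounded i.i.d. real random variables with positive variance and mean $\theta^*$. Let $J\in\mathbb N$, $\varepsilon,\Gamma\in(0,\infty)$, and $b\in(0,2)$. For $\delta\in(0,\frac12)$, $(\gamma_n)_{n\in\mathbb N}\subseteq(0,\infty)$, and $\xi\in\mathbb R$ let $\alpha=1-\delta$, $\beta=1-b\delta$, $\Theta^\xi_0=\xi$, $\mathbb M^\xi_0=\mathbb V^\xi_0=0$, and*
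$$G_n^\xi=\frac1J\sum_{j=1}^J2(\Theta^\xi_{n-1}-X_{n,j}),\qquad \mathbb M^\xi_n=\alpha\mathbb M^\xi_{n-1}+(1-\alpha)G^\xi_n,$$
$$\mathbb V^\xi_n=\beta\mathbb V^\xi_{n-1}+(1-\beta)(G^\xi_n)^2,\qquad \Theta^\xi_n=\Theta^\xi_{n-1}-\frac{\gamma_n\mathbb M^\xi_n}{\varepsilon+[(1-\beta^n)^{-1}\mathbb V^\xi_n]^{1/2}}.$$
*Then there exist $c\in(0,\frac12)$ and, for every $\kappa>0$, a number $K_\kappa<\infty$ with the following property. Assume that $\delta\le c$, that $\gamma=\lim_{n}\gamma_n$ exists and lies in $[\delta,\Gamma]$, and that $\xi\ne\tilde\xi$.*

*(i) If $\gamma\le c\,\delta^{1/3}$, then almost surely*
$$\limsup_{n\to\infty}\tfrac1n\log\big(|\Theta_n^\xi-\Theta_n^{\tilde\xi}|+|\partial_\xi\Theta_n^\xi|\big)\le-c\delta .$$

*(ii) If $\gamma\ge K_\kappa\,\delta^{1/3}$, then almost surely*
$$c\,\gamma^{3/5}\delta^{4/5}\le\limsup_{n\to\infty}\tfrac1n\log|\partial_\xi\Theta_n^\xi|\le c^{-1}\gamma^{3/5}\delta^{4/5},\tag{2}$$
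$$c\gamma\le\liminf_{N\to\infty}\frac1N\sum_{n=1}^N(\Theta_n^\xi-\theta^*)^2\le\limsup_{N\to\infty}\frac1N\sum_{n=1}^N(\Theta_n^\xi-\theta^*)^2\le c^{-1}\gamma,\tag{3}$$
$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n=1}^N(\Theta_n^\xi-\theta^*)(\Theta_n^{\tilde\xi}-\theta^*)\Big|\le\kappa\gamma .\tag{4}$$

In particular, at every fixed learning rate Adam is chaotic once $\delta$ is small enough. As $\delta\to0$, the empirical correlation of two runs on identical mini-batches tends to zero, however close their initial values are.

The chaos disappears if either the adaptivity or the noise is removed. For the adaptivity this is Proposition 1.1, and for the noise it is Remark 2.3. The transition also lies far below the linear stability threshold $\gamma=\varepsilon\frac{1+\alpha}{1-\alpha}$, which is of order $\delta^{-1}$.

For small $\delta$ the assumption $b<2$ is the usual condition $\alpha^2<\beta$. The first moment bias correction is covered by taking $\gamma_n=\gamma/(1-\alpha^n)$. For the loss $\|\theta-x\|^2$ on $\mathbb R^{\mathfrak d}$ the components decouple, so the theorem applies to each component whose data are non-degenerate. The constants depend on $J,\varepsilon,\Gamma,b$ and the data distribution and are not explicit. We therefore make no claim about a particular pair such as $(\alpha,\beta)=(0.9,0.999)$.

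The mechanism is as follows. The pair $(\Theta_n,\mathbb M_n)$ is a weakly damped oscillator whose frequency depends on $\mathbb V_n$. If two runs differ slightly in phase, the common noise changes their energies by different amounts. The energy difference accumulates in $\mathbb V_n$ and detunes the two frequencies, which in turn changes the phase difference. This loop amplifies perturbations at rate $\gamma^{3/5}\delta^{4/5}$. It beats the damping rate $\delta$ exactly when $\gamma\gg\delta^{1/3}$.

### 1.2 Non-convergence of Adam to moving random targets

The next result answers the question above in the language of (1).

**Theorem 1.3.** *In the setting of Theorem 1.2, let $\delta\le c$ and $\gamma=\lim_n\gamma_n\in[\delta,\Gamma]$, and let $\mathcal G$ be the sigma-algebra generated by all the $X_{n,j}$. Let $\xi$ be a bounded random variable which is independent of $\mathcal G$ and has an atomless law, and write $\Theta_n=\Theta_n^\xi$.*

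*(i) If $\gamma\le c\,\delta^{1/3}$, then there are $\mathcal G$-measurable random variables $\vartheta_n$ with $\mathbb E[|\Theta_n-\vartheta_n|^2]\to0$.*

*(ii) If $\gamma\ge K_\kappa\delta^{1/3}$ for some $\kappa\in(0,c)$, then all $\mathcal G$-measurable random variables $\vartheta_1,\vartheta_2,\ldots$ satisfy*
$$\liminf_{N\to\infty}\frac{\sum_{n=1}^N\mathbb E[|\Theta_n-\vartheta_n|^2]}{\sum_{n=1}^N\mathbb E[|\Theta_n-\theta^*|^2]}\ge1-\frac\kappa c\qquad\text{and}\qquad\limsup_{n\to\infty}\mathbb E[|\Theta_n-\vartheta_n|^2]\ge(c-\kappa)\gamma .$$

### 1.3 Literature review

For SGD with a small constant learning rate on strongly convex problems, the merging of runs on common data is the standard route to convergence in distribution; see [8].

For deterministic Adam, two-cycles on a scalar quadratic were found in [4], and the behavior near the stability threshold is analyzed in [9]. Numerical evidence of chaos for deterministic RMSprop and Adam beyond that threshold is reported in [15]. The sensitivity of neural network training to tiny perturbations under identical mini-batches is studied experimentally in [13]. We know of no earlier proof of a positive Lyapunov exponent for Adam on a stochastic convex problem, and of no earlier identification of the scale $\delta^{1/3}$.

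Pathwise bounds of the kind in Lemma 2.1 appear in [7]. A time-dependent Lyapunov function, similar in spirit to Lemma 2.2, is used for deterministic Adam in [9]. We prove both lemmas because we need their dependence on $\delta$.

The phenomenon is a form of shear-induced chaos [14]. Positive Lyapunov exponents have been proved for noisy planar oscillators in [2, 3, 5], where strong shear leads to a $2/3$ power law. We borrow two ideas from this literature:

- the rescaling of nilpotent linear systems due to Pinsky and Wihstutz [16];
- the correction of the logarithm of the norm by a bounded function, as in the adjoint method [1, 2].

Strict positivity comes from Furstenberg's theorem [10]. The fact that a positive exponent repels two trajectories from each other is classical for stochastic flows [11].

The planar results do not apply to Adam, which is a three-dimensional discrete-time system driven by one possibly discrete noise. Its oscillator is linear for frozen $\mathbb V_n$, and the shear acts through this third variable, which produces the different exponents in (2). The decorrelation (4) concerns runs that are far apart and needs a separate argument.

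### 1.4 Structure of this article

Section 2 provides a priori bounds for one run. Section 3 proves synchronization. Section 4 develops an averaging principle for the difference of two runs. Section 5 uses it to prove chaos and decorrelation, and completes the proofs of Theorems 1.2 and 1.3.

## 2 A priori bounds for Adam

In this section we normalize the recursion and bound a single run, first pathwise and then in time average.

### 2.1 Normalization and conventions

Let $s^2=\operatorname{Var}(X_{1,1})/J$ and put
$$U_n=\frac{\frac1J\sum_{j=1}^JX_{n,j}-\theta^*}{s},\qquad\theta_n=\frac{\Theta^\xi_n-\theta^*}{s},\qquad m_n=\frac{\mathbb M^\xi_n}{2s},\qquad v_n=\frac{\mathbb V^\xi_n}{4s^2}.$$
We rename $\gamma_n/s$ and $\varepsilon/(2s)$ as $\gamma_n$ and $\varepsilon$, and enlarge $\Gamma$ so that $\delta/\Gamma\le\gamma\le\Gamma$. The $U_n$ are i.i.d. with mean $0$ and variance $1$, and $|U_n|\le L$ for some $L$. With $g_n=\theta_{n-1}-U_n$ the recursion reads
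$$m_n=\alpha m_{n-1}+\delta g_n,\qquad v_n=\beta v_{n-1}+b\delta g_n^2,\qquad\theta_n=\theta_{n-1}-\eta_n(v_n)m_n,\tag{5}$$
where $\eta_n(v)=\gamma_n/(\varepsilon+\sqrt{v/(1-\beta^n)})$. Let
$$\nu(v)=(\varepsilon+\sqrt v)^{-1/2},\qquad\nu_n=\nu(v_n),\qquad\omega=\sqrt{\gamma\delta}.$$
Then $\eta_n(v)/(\gamma\nu(v)^2)\to1$ uniformly in $v\ge0$. We call (5) with $\gamma\nu^2$ in place of $\eta_n$ the *limiting step*.

From now on $c,C>0$ denote constants that may change from line to line and depend only on $L,\varepsilon,b,\Gamma$. Further dependence is shown by subscripts. We always assume that $\delta$ is smaller than such a constant. "For large $n$" means for all $n\ge n_0$, where $n_0$ is deterministic but may depend on $\delta$, on $(\gamma_n)$, and on the initial values.

Let $\mathcal F_n=\sigma(U_1,\dots,U_n)$ and $\mathbb E_n=\mathbb E[\,\cdot\,|\mathcal F_n]$. For a sequence $f=(f_n)$ write
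$$\mathbb A_N[f]=\frac1N\sum_{n=0}^{N-1}f_n,\qquad\langle f\rangle=\limsup_{N\to\infty}\mathbb A_N[f].$$
All statements about such averages are meant almost surely. We use the strong law for martingales in the following form.

**(M)** If $f_n$ is $\mathcal F_{n+1}$-measurable and $f$ is bounded by a deterministic number, then $\mathbb A_N[f_n-\mathbb E_nf_n]\to0$. In particular, if $W$ is bounded and adapted and $f_n\le W_n-\mathbb E_nW_{n+1}$ for large $n$, then $\langle f\rangle\le0$.

### 2.2 Pathwise bounds

**Lemma 2.1.** *For all $n$ we have $|m_n|\le C\sqrt{v_n}$. The sequence $(\theta_n,m_n,v_n)$ is bounded by a deterministic number, uniformly for $\theta_0$ in bounded sets. For large $n$ we have $|\theta_n|+\sqrt{v_n}\le C\gamma/\delta$.*

*Proof.* Since $b<2$, we have $\alpha^2/\beta\le1-c\delta$. The Cauchy–Schwarz inequality gives
$$m_n^2\le\frac{\delta}{b}\,v_n\sum_{k\ge0}(\alpha^2/\beta)^k\le Cv_n .$$
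Hence $|\theta_n-\theta_{n-1}|\le C\gamma_n$. Choose $n_1$ such that $\frac12\gamma\nu^2\le\eta_n\le2\gamma\nu^2$ for $n\ge n_1$.

Suppose that $j\ge n_1$ and $\theta_j,\dots,\theta_{k-1}\ge L+1$. For $j<l\le k$ we then have $g_l\ge1$, so
$$m_l\ge\alpha^{l-j}m_j+1-\alpha^{l-j},\qquad v_l\ge\beta^{l-j}v_j.\tag{6}$$
It follows that $\theta_l-\theta_{l-1}\le C\gamma(\alpha/\sqrt\beta)^{l-j}$, and therefore $\theta_k\le\theta_j+C\gamma/\delta$. The same argument applies below $-L-1$. This proves the second claim. It also shows that $|\theta_n|\le C\gamma/\delta$ during every such excursion that begins after time $n_1$.

Consider an excursion above $L+1$ that is in progress at time $n_1$. By (6), $m_l\ge\frac12$ after a deterministically bounded time. From then on $\theta_l$ decreases by at least a fixed amount in each step. So this excursion ends within a deterministically bounded time, and the same holds below $-L-1$. This gives the bound on $\theta_n$ for large $n$, and the bound on $v_n$ follows from (5). ∎

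For $(\theta,m)\in\mathbb R^2$ and a constant $a>0$ define
$$Z_n(\theta,m)=\frac\theta{\sqrt\gamma}+i\,\frac{\nu_n(m+\delta\theta/2)}{\sqrt\delta},\qquad H_n(x+iy)=x^2+y^2-\frac{a\delta}{\omega\nu_n}xy .$$
We write $z_n=x_n+iy_n=Z_n(\theta_n,m_n)$. Let $T_n$ be the linear map
$$T_n(\theta,m)=\big(\theta-\eta_n(v_n)(\alpha m+\delta\theta),\ \alpha m+\delta\theta\big).$$

**Lemma 2.2.** *The constant $a$ can be chosen so that, for large $n$, we have $\frac12|z|^2\le H_n(z)\le2|z|^2$ on $\mathbb C$ and*
$$H_{n+1}\circ Z_{n+1}\circ T_{n+1}\le(1-c\delta)\,H_n\circ Z_n\quad\text{on }\mathbb R^2 .$$

*Proof.* By Lemma 2.1, $c\delta\le\omega\nu_n\le C\sqrt\delta$ for large $n$. This gives the first claim for small $a$.

Put $\varphi=\omega\nu_{n+1}$ and $r=\nu_{n+1}/\nu_n$. Since $v_{n+1}\ge\beta v_n$, we have $r^2\le\beta^{-1/2}\le\alpha^{-1}$. For $U\in\mathbb R$ let $m'=\alpha m+\delta(\theta-U)$ and $\theta'=\theta-\gamma\nu_{n+1}^2m'$. Write $z=x+iy=Z_n(\theta,m)$, $z'=x'+iy'=Z_{n+1}(\theta',m')$, and $p=\nu_{n+1}m'/\sqrt\delta$. Substitution gives
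$$p=\alpha ry+\tfrac{1+\delta}2\varphi x-\sqrt\delta\,\nu_{n+1}U,\qquad x'=x-\varphi p,\qquad y'=p+\tfrac12\varphi x'.\tag{7}$$
Now take $U=0$. Then
$$|z'|^2=x^2+\big(\alpha ry+\tfrac12\delta\varphi x\big)^2+\tfrac14\varphi^2(x'^2-x^2)\le|z|^2-\delta y^2+C\delta^{3/2}|z|^2 .$$
Moreover, $x'y'\ge xp-\varphi p^2$, so
$$\varphi^{-1}(x'y'-rxy)\ge\tfrac12x^2-p^2-\delta\varphi^{-1}r|xy|\ge\tfrac14x^2-Cy^2 .$$
Consequently
$$H_{n+1}(z')-H_n(z)\le-\tfrac14a\delta x^2-(1-Ca)\delta y^2+C\delta^{3/2}|z|^2 .$$
Choosing $a$ and then $\delta$ small proves the claim for the limiting step. Passing to $\eta_{n+1}$ changes $Z_{n+1}T_{n+1}Z_n^{-1}$ by an operator whose norm tends to zero uniformly as $n\to\infty$. For large $n$ this only changes $c$. ∎

**Remark 2.3.** These two lemmas use only the bound $|U_n|\le L$. If $U_n\equiv0$, then $(\theta_n,m_n)=T_n(\theta_{n-1},m_{n-1})$. Thus Adam with exact gradients converges exponentially throughout the parameter range of Theorem 1.2.

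### 2.3 Bounds for time averages

**Lemma 2.4.** *For every $k\in\mathbb N$ we have $\langle|z|^k+v^k\rangle\le C_k$. Moreover, $\langle\mathbf 1_{\{v<1/2\}}\rangle\le Ce^{-c/\delta}$.*

*Proof.* By (7), the limiting step has the form $z^\circ+\sqrt\delta\,\nu_{n+1}U_{n+1}e$. Here $z^\circ$ is the value for $U=0$ with the same $r$ and $\varphi$, and
$$|z^\circ-(x_n+iry_n)|\le C\sqrt\delta\,|z_n|,\qquad|e+i|\le C\sqrt\delta .$$
Expanding the quadratic form $H_{n+1}$ and using Lemma 2.2, we get for large $n$
$$H_{n+1}(z_{n+1})\le(1-c\delta)H_n(z_n)+\sqrt\delta\,U_{n+1}\Big(\frac{a\delta}\omega x_n-\frac{2\nu_{n+1}^2}{\nu_n}y_n\Big)+C\delta(1+|z_n|).$$
The variable $\bar\nu=\nu(\beta v_n+b\delta\theta_n^2)$ is $\mathcal F_n$-measurable and satisfies $|\nu_{n+1}^{-2}-\bar\nu^{-2}|\le L\sqrt{b\delta}$. Hence $|\nu_{n+1}^2-\bar\nu^2|\le C\sqrt\delta\,\nu_n$, and we may replace $\nu_{n+1}$ by $\bar\nu$ in the last display. Thus $W_n=1+H_n(z_n)$ satisfies
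$$W_{n+1}\le(1-c\delta)W_n+C\delta+\sqrt\delta\,A_nU_{n+1},$$
where $A_n$ is $\mathcal F_n$-measurable and $A_n^2\le CW_n$. Taking $k$-th powers gives
$$\mathbb E_nW_{n+1}^k\le(1-c\delta)W_n^k+C_k\delta W_n^{k-1}\le(1-\tfrac12c\delta)W_n^k+C_k\delta .$$
Now (M) bounds $\langle W^k\rangle$. Convexity gives $v_{n+1}^k\le\beta v_n^k+(1-\beta)g_{n+1}^{2k}$, and $|g_{n+1}|\le C(1+|z_n|)$. This bounds $\langle v^k\rangle$.

For every $\theta\in\mathbb R$ we have $\mathbb E[\min\{(\theta-U_1)^2,4L^2\}]\ge1$. This is clear for $|\theta|\le L$, and it follows by monotonicity for $|\theta|>L$. Hence $\mathbb E_ne^{-tg_{n+1}^2}\le e^{-3t/4}$ for $t=1/(32L^4)$. Now let $W_n=\exp(-t(v_n-\frac12)/(b\delta))$. Distinguishing $v_n\le\frac58$ from $v_n>\frac58$, we obtain
$$\mathbb E_nW_{n+1}\le e^{t(v_n-3/4)}W_n\le e^{-t/8}W_n+e^{-c/\delta}.$$
Since $\mathbf 1_{\{v_n<1/2\}}\le W_n$, the second claim follows from (M). ∎

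## 3 Synchronization below the critical learning rate

In this section we derive the linear recursion for perturbations of a run. We then show that it contracts when $\gamma^3\ll\delta$.

### 3.1 Differences and derivatives of runs

We treat two cases at once.

- In the *pair case*, a tilde refers to a second solution of (5) with the same $U_n$ and $\tilde\theta_0\ne\theta_0$, and $\mathsf df=\tilde f-f$.
- In the *tangent case*, $\tilde f=f$ and $\mathsf df=\partial f/\partial\theta_0$.

In both cases $\mathsf d(fg)=f\,\mathsf dg+\tilde g\,\mathsf df$. Hence $u_n=(\mathsf d\theta_n,\mathsf dm_n,\mathsf dv_n)$ satisfies
$$\begin{aligned}\mathsf dm_n&=\alpha\,\mathsf dm_{n-1}+\delta\,\mathsf d\theta_{n-1},\\ \mathsf dv_n&=\beta\,\mathsf dv_{n-1}+b\delta(\theta_{n-1}+\tilde\theta_{n-1}-2U_n)\,\mathsf d\theta_{n-1},\\ \mathsf d\theta_n&=\mathsf d\theta_{n-1}-\eta_n(v_n)\,\mathsf dm_n+\mu_n\,\mathsf dv_n .\end{aligned}\tag{8}$$
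Here $\mu_n$ is $-\tilde m_n$ times the divided difference of $\eta_n$ at $v_n$ and $\tilde v_n$, and $\mu_n=0$ if $\tilde v_n=0$. The derivative also exists when $v_n=0$, because then $m_n=0$ and $\eta_n$ is continuous.

For large $n$ we have
$$|\mu_n|\le C\gamma\,|\tilde m_n|\,\tilde v_n^{-1/2}\le C\gamma ,\tag{9}$$
with the convention $0/0=0$. The map $u_{n-1}\mapsto u_n$ has determinant $\alpha\beta$, so $u_n\ne0$ for all $n$. By Lemma 2.1 its entries are at most $C$ for large $n$, and then
$$\big|\log|u_{n+1}|-\log|u_n|\big|\le C.\tag{10}$$

### 3.2 Exponential synchronization

**Proposition 3.1.** *In both cases, almost surely,*
$$\limsup_{n\to\infty}\tfrac1n\log|\mathsf d\theta_n|\le-c\delta+C\sqrt{\gamma^3\delta}.$$

*Proof.* For large $n$ let $A_n=[\gamma H_n(Z_n(\mathsf d\theta_n,\mathsf dm_n))]^{1/2}$, so that $|\mathsf d\theta_n|\le2A_n$. Lemma 2.2, (8), and the triangle inequality give $A_{n+1}\le(1-c\delta)A_n+C|\mu_{n+1}\mathsf dv_{n+1}|$. By convexity,
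$$A_{n+1}^2\le(1-c\delta)A_n^2+C\delta^{-1}\mu_{n+1}^2(\mathsf dv_{n+1})^2 .$$
Since $U_{n+1}$ is centered and $\delta\le C\gamma$, (8) also gives
$$\mathbb E_n(\mathsf dv_{n+1})^2\le\beta(\mathsf dv_n)^2+C\gamma\delta(1+|z_n|^2+|\tilde z_n|^2)A_n^2 .$$

For $t>0$ put
$$Q_n=A_n^2+t(\mathsf dv_n)^2>0,\qquad Q_n^*=(1-c\delta)A_n^2+t(\mathsf dv_{n+1})^2 .$$
Then $Q_{n+1}\le(1+C\mu_{n+1}^2/(t\delta))Q_n^*$, and therefore
$$\log\frac{Q_{n+1}}{Q_n}\le\frac{C\mu_{n+1}^2}{t\delta}+\frac{Q_n^*}{Q_n}-1,\qquad\mathbb E_n\frac{Q_n^*}{Q_n}-1\le-c\delta+Ct\gamma\delta(1+|z_n|^2+|\tilde z_n|^2).$$
We have $|\tilde m_n|\le C\sqrt\delta\,|\tilde z_n|(1+\tilde v_n)$. Together with (9) and Lemma 2.4 this gives $\langle\mu^2\rangle\le C\gamma^2\delta$. The ratio $Q_n^*/Q_n$ is bounded, so (M) yields
$$\limsup_{n\to\infty}\tfrac1n\log Q_n\le-c\delta+Ct\gamma\delta+C\gamma^2/t .$$
Take $t=\sqrt{\gamma/\delta}$. ∎

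## 4 An averaging principle for differences of runs

In this section we rescale $u_n$ so that the three parts of the loop described in Section 1.1 act at the same rate. We then derive identities for time averages of the rescaled process. Let
$$h=(\delta/\gamma^3)^{1/10},\qquad\lambda=\gamma^{3/5}\delta^{4/5},$$
and assume from now on that $h\le1$. We will use the identities
$$\delta=h^2\lambda,\qquad\lambda=\gamma h^3\omega=\gamma^3h^8 .\tag{11}$$
In particular, $\delta\to0$ as $h\to0$.

We drop the index $n$ and write $U=U_{n+1}$, $\Delta f=f_{n+1}-f_n$, and $\Pi=1+|z|+|\tilde z|+v+\tilde v$. **The symbol $O(t)$ denotes a quantity bounded in absolute value by $C\Pi^Ct$.** By Lemma 2.4, $f=O(1)$ implies $\langle|f|\rangle\le C$.

### 4.1 One-step expansions

Let $\mathcal K=\{(z,v):v\ge\frac12,\ |z|+v\le\delta^{-3}\}$. This set is compact and convex. By Lemma 2.1 it contains $(z_n,v_n)$ whenever $n$ is large and $v_n\ge\frac12$. The letter $R$ denotes any function of $(z,v,U)$, possibly depending on $n,\gamma,\delta$, such that $|R|+|\nabla_{z,v}R|\le C(1+|z|+v)^C$ on $\mathcal K\times[-L,L]$.

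**Lemma 4.1.** *For large $n$ with $v\ge\frac12$ we have $\Delta v=\delta R$ and*
$$\begin{aligned}\Delta z&=i\omega\nu z-i\sqrt\delta\,\nu U+\delta R,\\ \Delta\big(\tfrac12|z|^2\big)&=-\sqrt\delta\,\nu yU+\delta R,\\ \Delta(xy)&=\omega\nu(x^2-y^2)-\sqrt\delta\,\nu xU+\delta R .\end{aligned}$$

*Proof.* We have $\Delta v=b\delta((\sqrt\gamma x-U)^2-v)$ and $v_{n+1}\ge\frac14$. The derivatives of $\nu$ are bounded on $[\frac14,\infty)$. So in (7) we have $r=1+\delta R$ and $\varphi=\omega\nu+\delta R$. Since $\omega^2=\gamma\delta$, (7) becomes
$$\Delta x=-\omega\nu y+\delta R,\qquad\Delta y=\omega\nu x-\sqrt\delta\,\nu U+\delta R .$$
The difference between the true and the limiting step tends to zero as $n\to\infty$, together with its first derivatives, uniformly on $\mathcal K\times[-L,L]$. For large $n$ it can be included in $\delta R$. The other two formulas follow by multiplying out. ∎

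**Lemma 4.2.** *For $\sqrt\delta\le\rho\le1$ we have $\langle\mathbf 1_{\{|z|\le\rho\}}\rangle\le C\sqrt\rho$.*

*Proof.* The function $f(z)=(\rho^2+|z|^2)^{1/2}$ is convex and is $1$-Lipschitz in $|z|$. It satisfies $\partial_y^2f\ge\rho^2f^{-3}$. If $v\ge\frac12$, Lemma 4.1 gives
$$z_{n+1}=(1+i\omega\nu)(z-i\sqrt\delta\,\nu U)+O(\delta),$$
and hence $|z_{n+1}|=|z-i\sqrt\delta\,\nu U|+O(\delta)$. Taylor's formula and Lemma 2.1 therefore give, for all large $n$,
$$\mathbb E_n\Delta f\ge c\,\delta\rho^{-1}\nu^2\mathbf 1_{\{|z|\le\rho\}}-O(\delta)-C\delta^{-3}\mathbf 1_{\{v<1/2\}} .$$
By (M) and Lemma 2.4, $\langle\nu^2\mathbf 1_{\{|z|\le\rho\}}\rangle\le C\rho$. Since $\langle\nu^{-2}\rangle\le C$, the Cauchy–Schwarz inequality completes the proof. ∎

When $v,\tilde v\ge\frac14$, define $Y=(\zeta,w,q)\in\mathbb C\times\mathbb R^2$ by
$$\zeta=\mathsf dz,\qquad w=\frac{\mathsf dv}{\gamma h^3}-\frac{b\gamma h^2}{2\nu}\,\mathsf d(xy),\qquad q=\frac{\mathsf d(|z|^2)}{2h}.$$
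The second term in $w$ will cancel a rapidly oscillating drift. We also put
$$D=1+w^2+q^2,\qquad d=|\zeta|+|\mathsf dv|,\qquad\sigma=\mathsf d(\nu y),\qquad\nu^*=\int_0^1\nu'(v+t(\tilde v-v))\,dt .$$
Since $\mathsf d(xy)=O(|\zeta|)$ and $\mathsf d\nu=\nu^*\mathsf dv$, the definitions and (11) give
$$\mathsf dv=O(h^3|Y|),\qquad\omega\,\mathsf d\nu=\lambda\nu^*w+O(\delta|\zeta|),\qquad\sigma=\nu\operatorname{Im}\zeta+O(h^3|Y|).\tag{12}$$
Moreover, $\sigma=O(d)$ and $d=O(|Y|)$. In the pair case we also have $d=O(1)$ and $|Y|=O(\sqrt D)$.

**Lemma 4.3.** *For large $n$ with $v,\tilde v\ge\frac12$ there are $\mathcal F_n$-measurable $a_1,a_2=O(|Y|)$ such that*
$$\begin{aligned}\Delta\zeta&=i\omega\nu\zeta+i\lambda\nu^*w\tilde z+\sqrt\delta\,a_1U+O(\delta|Y|),\\ \Delta w&=b\lambda q+\sqrt\delta\,a_2U+O(\delta|Y|),\\ \Delta q&=-\sqrt\lambda\,\sigma U+O(h\lambda d).\end{aligned}$$

*Proof.* We have $\mathsf dR=O(d)$, by the mean value theorem on $\mathcal K$ or by the chain rule. The first and third formulas follow by applying $\mathsf d$ to Lemma 4.1 and using (11) and (12).

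For the second formula, write $x^2=\frac12|z|^2+\frac12(x^2-y^2)$. Then (5) and (11) give
$$\Delta\frac{\mathsf dv}{\gamma h^3}=b\lambda q+\frac{b\lambda}{2h}\,\mathsf d(x^2-y^2)-2b\gamma h^2\sqrt\delta\,U\operatorname{Re}\zeta+O(\delta|Y|).$$
Lemma 4.1 and (12) give
$$\Delta\,\mathsf d(xy)=\omega\nu\,\mathsf d(x^2-y^2)-\sqrt\delta\,U\,\mathsf d(\nu x)+O(\lambda|Y|).$$
Multiply this by $b\gamma h^2/(2\nu)$ and subtract. The terms containing $\mathsf d(x^2-y^2)$ cancel because $\gamma h^2\omega=\lambda/h$. The remaining errors are $O(\delta|Y|)$ because $h^2\lambda=\delta$ and $\Delta(1/\nu)=O(\delta)$. ∎

### 4.2 Time averages of test functions

By Lemmas 4.1 and 4.3, the increment of $(z,\tilde z,v,\tilde v)$ is $O(\sqrt\delta)$ and $\Delta Y=O(\sqrt\lambda|Y|)$. In the pair case also $\Delta Y=O(\sqrt{\lambda D})$. Since $\lambda\le C\delta^{4/5}$, we can fix $\tau>0$ such that these three bounds are at most $\frac18$, $\frac12|Y|$, and $\frac12\sqrt D$ whenever $\Pi\le\delta^{-\tau}$.

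Call a time $n$ *good* if $n$ is large, $v,\tilde v\ge\frac12$, and $\Pi\le\delta^{-\tau}$. By Lemma 2.4,
$$\langle\mathbf 1_{\{n\text{ is not good}\}}\rangle\le C_k\delta^k\qquad\text{for every }k\in\mathbb N.\tag{13}$$
**From now on, sequences inside averages are set to zero at times that are not good**, unless stated otherwise.

**Definition 4.4.** A *test function* is a smooth real function $F$ that does not depend on $\gamma$ or $\delta$ and is of one of the following types. The constants in the bounds may depend on $F$ and on the derivative.

- *Type I.* Here $F=F(z,v,Y)$ is defined for $v\ge\frac14$ and $Y\ne0$. Every partial derivative of positive order with $j$ differentiations in $Y$ is bounded by $C(1+|z|+v)^C|Y|^{-j}$. Moreover, $|F-F_0(\log|Y|)|\le C(1+|z|+v)^C$, where $F_0(t)$ is one of $0$, $t$, and $\min\{t,0\}$.
- *Type II (pair case only).* Here $F=F(z,\tilde z,v,\tilde v,w,q)$ is defined for $v,\tilde v\ge\frac14$. Every partial derivative of positive order with $j$ differentiations in $w$ is bounded by $C\Pi^CD^{-j/2}$. We put $F_0=0$.

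Write $\partial_\zeta F[e]$ for the derivative in the variable $\zeta$ in the direction $e\in\mathbb C$, and similarly for $z$ and $\tilde z$. Define
$$\mathcal RF=\partial_zF[iz]+\partial_\zeta F[i\zeta],\qquad\mathcal LF=\nu'w\,\partial_\zeta F[iz]+bq\,\partial_wF+\tfrac14\nu^2|\zeta|^2\,\partial_q^2F .$$

**Proposition 4.5.** *The following hold with constants that may depend on $F$.*

*(i) If $F$ is of type I and $F_0=0$, then $\limsup_N|\mathbb A_N[\nu\mathcal RF]|\le Ch$.*

*(ii) If $F$ is of type I and $\mathcal RF=0$, then*
$$\limsup_{N\to\infty}\Big|\mathbb A_N\big[\mathcal LF+w\,\partial_\zeta F[i(\nu^*\tilde z-\nu'z)]\big]-\frac{F_0(\log|u_N|)}{\lambda N}\Big|\le Ch .$$

*(iii) If $F$ is of type II, then*
$$\limsup_{N\to\infty}\Big|\mathbb A_N\Big[\frac\omega\lambda\big(\nu\,\partial_zF[iz]+\tilde\nu\,\partial_{\tilde z}F[i\tilde z]\big)+bq\,\partial_wF+\tfrac12\sigma^2\partial_q^2F\Big]\Big|\le Ch .$$

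*Proof.* At a good time apply Taylor's formula along the step. By the choice of $\tau$, the derivative bounds hold along the whole segment up to a constant factor. For type I measure the increments of $\zeta,w,q$ in units of $|Y|$. For type II measure the increment of $w$ in units of $\sqrt D$.

In these units $\Delta q=O(\sqrt\lambda)$, and every other increment is $O(\sqrt\delta)$. So all second-order terms except $\frac12\partial_q^2F(\Delta q)^2$ are $O(\sqrt{\delta\lambda})=O(h\lambda)$. The third-order remainder is $O(\lambda^{3/2})=O(h\lambda)$. For type I, Lemmas 4.1 and 4.3 and (12) now give
$$\mathbb E_n\Delta F=\omega\nu\mathcal RF+\lambda\Big(\nu^*w\,\partial_\zeta F[i\tilde z]+bq\,\partial_wF+\tfrac12\nu^2(\operatorname{Im}\zeta)^2\partial_q^2F\Big)+O(h\lambda).\tag{14}$$
For type II they show that $\lambda^{-1}\mathbb E_n\Delta F$ equals the expression averaged in (iii), up to $O(h)$.

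Next we telescope. At good times, the definitions of $z$ and $Y$ and the product rule give $\delta^C|u|\le|Y|\le\delta^{-C}|u|$. Let $W_n$ be the value of $F$ if $n$ is good, and $W_n=F_0(\log|u_n|)$ otherwise. Then $|W_n-F_0(\log|u_n|)|\le C\delta^{-C}$.

The difference $\Delta W-\mathbf 1_{\{n\text{ good}\}}\Delta F$ vanishes if both $n$ and $n+1$ are good. By (10) and the Taylor estimate, it is at most $C\delta^{-C}$ for all large $n$. Hence (13) and (M) give
$$\limsup_{N\to\infty}\big|\mathbb A_N[\mathbb E_n\Delta F]-N^{-1}F_0(\log|u_N|)\big|\le C\delta\le Ch\lambda .$$

This proves (iii). It also proves (i), because the bracket in (14) is $O(1)$ and $\lambda/\omega\le Ch$. For (ii) use $(\operatorname{Im}\zeta)^2=\frac12|\zeta|^2-\frac12\operatorname{Re}(\zeta^2)$. The unwanted term is removed by applying (i) to $F_1=\nu\operatorname{Im}(\zeta^2)\,\partial_q^2F$, for which $\nu\mathcal RF_1=2\nu^2\operatorname{Re}(\zeta^2)\,\partial_q^2F$. ∎

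## 5 Chaos above the critical learning rate

In this section we construct a bounded correction of $\log|Y|$ on which $\mathcal L$ is positive most of the time. We then deduce (2), (3), and (4).

### 5.1 A Lyapunov function

We use the following theorem of Furstenberg [10, Theorems 8.5 and 8.6].

*Let $M^{(1)},M^{(2)},\ldots$ be i.i.d. in $SL_3(\mathbb R)$ with $\mathbb E\log\|M^{(1)}\|<\infty$. Suppose that the closed group generated by the support of their law is non-compact, and that each of its subgroups of finite index acts irreducibly on $\mathbb R^3$. Then there is $\Lambda_0>0$ such that, for every $p\ne0$, almost surely $n^{-1}\log|M^{(n)}\cdots M^{(1)}p|\to\Lambda_0$.*

**Lemma 5.1.** *There are $\Lambda>0$ and a smooth function $\psi\colon\mathbb R^3\setminus\{0\}\to\mathbb R$ such that $\psi(tp)=\psi(p)+\log t$ for $t>0$ and*
$$\mathcal L_0\psi:=p_2\,\partial_1\psi+p_3\,\partial_2\psi+\tfrac12p_1^2\,\partial_3^2\psi\ge\Lambda .$$

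*Proof.* Let $\mathsf N=e_1e_2^\top+e_2e_3^\top$ and $\mathsf E=e_3e_1^\top$. For a Brownian motion $B$ let
$$dM_t=\mathsf NM_t\,dt+\mathsf EM_t\,dB_t,\qquad M_0=I .$$
The process $M_tp$ has generator $\mathcal L_0$. Since $\mathsf E^2=0$, we have $M_t=(I+B_t\mathsf E)P_t$, where $P_0=I$ and
$$P_t'=(I-B_t\mathsf E)\,\mathsf N\,(I+B_t\mathsf E)\,P_t .$$
Thus $\det M_t=1$, and $M_1$ is a continuous function of the Brownian path. Both $M_t$ and $M_t^{-1}$ have moments of all orders, locally uniformly in $t$.

Wiener measure has full support. The zero path shows that $e^{\mathsf N}$ lies in the support of the law of $M_1$. Paths that vanish on $[0,1-1/j]$ and then rise linearly to $1$ show the same for $(I+\mathsf E)e^{\mathsf N}$. So the generated group contains $e^{\mathsf N}$ and $I+\mathsf E$, and it is non-compact.

A subgroup of finite index contains $e^{j\mathsf N}$ and $I+j\mathsf E$ for some $j\ge1$. A nonzero subspace invariant under these matrices is invariant under $\mathsf E$ and under $\mathsf N$, which is a polynomial in $e^{j\mathsf N}$. It therefore contains $e_1$, then $e_3=\mathsf Ee_1$, and then $e_2=\mathsf Ne_3$. Hence Furstenberg's theorem applies to the increments $M_nM_{n-1}^{-1}$.

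Put $l_t(p)=\mathbb E\log|M_tp|$. By uniform integrability, $l_n(p)/n\to\Lambda_0$ for every $p\ne0$. By continuity and compactness there is $n_*$ such that every unit vector $p$ satisfies $l_j(p)\ge1$ for some $j\in\{1,\dots,n_*\}$. The Markov property then gives, for $n\ge n_*$,
$$\min_{|p|=1}l_n(p)\ge1+\min_{1\le j\le n_*}\ \min_{|p|=1}l_{n-j}(p).$$
So there is $T\in\mathbb N$ with $l_T\ge1$ on the unit sphere.

Let $\psi=T^{-1}\int_0^Tl_t\,dt$. The moment bounds allow differentiation under the expectation, so $\psi$ is smooth. Differentiating the identity $\mathbb E\psi(M_sp)=T^{-1}\int_s^{T+s}l_t(p)\,dt$ at $s=0$ gives $\mathcal L_0\psi=(l_T-l_0)/T\ge1/T$. ∎

Define
$$S=S(z,v)=\big(\tfrac12b^2\nu^2\nu'^2|z|^2\big)^{1/5},\qquad\mathcal B_\rho=\{|z|\le\rho\}\cup\{|z|+v\ge1/\rho\}.$$
For $\sqrt\delta\le\rho<1$, Lemmas 2.4 and 4.2 give
$$\langle(1+|z|)\mathbf 1_{\mathcal B_\rho}\rangle\le C\rho^{1/4}.\tag{15}$$

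**Lemma 5.2.** *For every $\rho\in(0,1)$ there is a test function $\Psi$ of type I such that $\mathcal R\Psi=0$, $\Psi-\log|Y|$ is bounded, and*
$$\mathcal L\Psi\ge\Lambda S-C(1+|z|)\mathbf 1_{\mathcal B_\rho}-C_\rho\frac{|\operatorname{Re}(\bar z\zeta)|}{|Y|}.$$
*The constant $C$ does not depend on $\rho$.*

*Proof.* For $z\ne0$ write $\bar z\zeta/|z|=\zeta_1+i\zeta_2$ and put
$$p=\Big(\zeta_2,\ \frac{\nu'|z|\,w}S,\ \frac{b\nu'|z|\,q}{S^2}\Big).$$
Choose two smooth cutoffs with values in $[0,1]$. The first, $\chi=\chi(|z|,v)$, has compact support in $\{z\ne0,\ v\ge\frac14\}$ and equals $1$ outside $\mathcal B_\rho$. The second, $\chi_1$, equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. Set
$$\Psi=\log|Y|+\chi\cdot\chi_1(\zeta_1/|Y|)\,\big(\psi(p)-\log|Y|\big).$$
The second summand is smooth, compactly supported in $(z,v)$, and homogeneous of degree zero in $Y$. It is also invariant under simultaneous rotations of $z$ and $\zeta$. This proves everything except the inequality.

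The operator $\mathcal L$ does not differentiate in $(z,v)$. On the hyperplane $\zeta_1=0$ we have $|\zeta|^2=p_1^2$, and the chain rule gives
$$\mathcal L[\psi(p)]=S\,(\mathcal L_0\psi)(p)\ge\Lambda S .$$
Everywhere, $S+|\mathcal L\log|Y||\le C(1+|z|)$. Therefore
$$\mathcal L\Psi\ge\Lambda S-C(1+|z|)(1-\chi)$$
on this hyperplane, and also for all $Y$ if $(z,v)$ lies outside the support of $\chi$. On the compact support of $\chi$, the function $\mathcal L\Psi$ is smooth and homogeneous of degree zero in $Y$. Moving $Y/|Y|$ to the hyperplane therefore changes it by at most $C_\rho|\zeta_1|/|Y|$. Since $|z|$ is bounded below on that support, the claim follows. ∎

### 5.2 The Lyapunov exponent

**Proposition 5.3.** *In the tangent case, if $h\le c$, then almost surely*
$$c\lambda\le\liminf_{n\to\infty}\tfrac1n\log|u_n|\le\limsup_{n\to\infty}\tfrac1n\log|u_n|\le C\lambda .$$

*Proof.* In this case $\nu^*\tilde z=\nu'z$ and $\operatorname{Re}(\bar z\zeta)=hq$. Proposition 4.5(ii) with $F=\log|Y|$ gives the upper bound. With $F=\Psi$, together with Lemma 5.2 and (15), it gives for $\delta\le\rho^2$
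$$\liminf_{N\to\infty}\frac{\log|u_N|}{\lambda N}\ge\Lambda\liminf_{N\to\infty}\mathbb A_N[S]-C\rho^{1/4}-C_\rho h .$$
By (13) and (15) there is a constant $\rho_0$ such that, for small $h$, the good times outside $\mathcal B_{\rho_0}$ have lower density at least $\frac12$. At those times $S\ge c$, so $\liminf_N\mathbb A_N[S]\ge c$. Now choose $\rho$ small, and then $h$ small. ∎

### 5.3 Decorrelation of two runs

We now work in the pair case. Let $o(1)$ denote a deterministic bound that tends to zero as $h\to0$, uniformly in $\delta$, $(\gamma_n)$, and the two distinct initial values. Write $f\approx0$ if $\limsup_N|\mathbb A_N[f]|\le o(1)$. Call $f$ *negligible* if $f=O(1)$ and $|f|\approx0$. We use two rules.

**(N1)** If $f$ is negligible and $t>0$, then every sequence that is $O(|f|^t)$ is negligible. This follows from Hölder's inequality and Lemma 2.4.

**(N2)** If $f=O(1)$ and $|z|f$ is negligible, then so is $f$. This follows from $|f|\le\rho^{-1}|zf|+|f|\mathbf 1_{\{|z|\le\rho\}}$ and Lemma 4.2.

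**Proposition 5.4.** *In the pair case, $x\tilde x\approx0$ and $x^2-\frac12|z|^2\approx0$.*

*Proof.* Steps 1–4 show that $w^2/D$ is close to $1$ most of the time, which means that the two runs are detuned. Step 5 deduces the decorrelation.

*Step 1: $\sigma^2/(1+q^2)$ and $|\zeta|^2/D$ are negligible.* The first claim is Proposition 4.5(iii) for $F=\int_0^q\arctan t\,dt$. By (12), it implies that $\nu^2(\operatorname{Im}\zeta)^2/(1+|Y|^2)$ is negligible. Proposition 4.5(i) for $F=\nu\operatorname{Im}(\zeta^2)/(1+|Y|^2)$ gives
$$\nu^2\operatorname{Re}(\zeta^2)/(1+|Y|^2)\approx0 .$$
Since $|\zeta|^2=2(\operatorname{Im}\zeta)^2+\operatorname{Re}(\zeta^2)$, the sequence $\nu^2|\zeta|^2/(1+|Y|^2)$ is negligible. The second claim follows from (N1), because $\nu^{-2}(1+|Y|^2)=O(D)$.

*Step 2: $q^2/D$ is negligible.* The function
$$F=\frac q{\sqrt{1+q^2}}\arctan\frac w{\sqrt{1+q^2}}$$
satisfies $\partial_wF=q/D$ and $|\partial_q^kF|\le C_k(1+q^2)^{-k/2}$. It is therefore of type II. The claim follows from Proposition 4.5(iii) and Step 1.

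*Step 3: we have*
$$\operatorname{Re}(\bar z\tilde z)\,w^2/D^j\approx0\qquad\text{for }j\in\{1,2\},\tag{16}$$
*and $|Y|^2/D^2$ is negligible.* Since $\nu'(v)\le-cv^{-5/4}$ on $[\frac14,\infty)$, the function
$$F=\operatorname{Im}(\bar z\tilde z)\,\frac w{\nu^*D^j}$$
is of type II. By (12), the first term in Proposition 4.5(iii) equals
$$\frac{\omega\,\mathsf d\nu}\lambda\operatorname{Re}(\bar z\tilde z)\frac w{\nu^*D^j}=\operatorname{Re}(\bar z\tilde z)\frac{w^2}{D^j}+O(h^2).$$
Since $\operatorname{Im}(\bar z\tilde z)=\operatorname{Im}(\bar z\zeta)$, the other two terms are $O(|\zeta|D^{-1/2})$. They are negligible by Step 1. This proves (16).

Now take $j=2$ and use $\operatorname{Re}(\bar z\tilde z)=|z|^2+O(|\zeta|)$. By Step 1, $|z|^2w^2/D^2$ is negligible. By (N2), applied twice, so is $w^2/D^2$. Together with Steps 1 and 2, this shows that $|Y|^2/D^2$ is negligible. In particular, $|Y|\mathbf 1_{\{|Y|\le2\}}$ is negligible.

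*Step 4: $1/D$ is negligible.* Fix $\rho\in(0,1)$. Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$, and equal to $0$ on $[2,\infty)$. The function $F=\chi_0(|Y|)\Psi$ is of type I, with $\mathcal RF=0$ and $F_0(t)=\min\{t,0\}\le0$.

Since $\nu^*\tilde z-\nu'z=O(|Y|)$, the expression averaged in Proposition 4.5(ii) equals
$$\mathbf 1_{\{|Y|\le1\}}\mathcal L\Psi+O\big(|Y|\mathbf 1_{\{|Y|\le2\}}\big),$$
with constants depending on $\rho$. Moreover, $\operatorname{Re}(\bar z\zeta)=hq-\frac12|\zeta|^2$, so $|\operatorname{Re}(\bar z\zeta)|/|Y|\le h+|Y|$. Since $F_0\le0$, Lemma 5.2, (15), and Step 3 yield, for each fixed $\rho$,
$$\Lambda\,\langle S\,\mathbf 1_{\{|Y|\le1\}}\rangle\le C\rho^{1/4}+o(1).$$
As $\rho$ is arbitrary, $S\mathbf 1_{\{|Y|\le1\}}$ is negligible. We have $|z|=O(S^{5/2})$, so (N1) and (N2) show that $\mathbf 1_{\{|Y|\le1\}}$ is negligible. Finally,
$$D^{-2}\le\mathbf 1_{\{|Y|\le1\}}+|Y|^2/D^2,$$
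and the claim follows from Step 3 and (N1).

*Step 5: conclusion.* By Steps 2 and 4, $1-w^2/D=(1+q^2)/D$ is negligible. So (16) with $j=1$ gives $\operatorname{Re}(\bar z\tilde z)\approx0$. Proposition 4.5(iii) for $F=\operatorname{Im}(z\tilde z)/(\nu+\tilde\nu)$ and for $F=\operatorname{Im}(z^2)/(2\nu)$ gives $\operatorname{Re}(z\tilde z)\approx0$ and $\operatorname{Re}(z^2)\approx0$. It remains to note that
$$x\tilde x=\tfrac12\operatorname{Re}(\bar z\tilde z)+\tfrac12\operatorname{Re}(z\tilde z),\qquad x^2-\tfrac12|z|^2=\tfrac12\operatorname{Re}(z^2).\qquad∎$$

### 5.4 Proofs of the main results

*Proof of Theorem 1.2.* The normalization in Section 2.1 only changes constants. Item (i) follows from Proposition 3.1, applied in the pair case and in the tangent case.

In item (ii) we can make $h$ as small as we like by taking $K_\kappa$ large. By (8) and Lemma 2.1, $|\mathsf dm_n|+|\mathsf dv_n|$ is at most a deterministic multiple of $\max_{k<n}|\mathsf d\theta_k|$. Hence Proposition 5.3 implies (2).

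By (13), Lemma 2.4, and the Cauchy–Schwarz inequality, Proposition 5.4 remains true when the averages include the times that are not good. Since $\theta_n=\sqrt\gamma\,x_n$, its first assertion gives (4). The upper bound in (3) follows from Lemma 2.4. Lemma 4.2 gives $\liminf_N\mathbb A_N[|z|^2]\ge c$, so the second assertion of Proposition 5.4 gives the lower bound in (3). ∎

*Proof of Theorem 1.3.* Let $\pi$ be the law of $\xi$. By Lemma 2.1, $\Theta_n^s$ is bounded by a deterministic number, uniformly in $n$ and in $s\in\operatorname{supp}\pi\cup\{0\}$. Item (i), with $\vartheta_n=\Theta_n^0$, follows from Theorem 1.2(i), Fubini's theorem, and dominated convergence.

For item (ii), the projection property of conditional expectations gives
$$\mathbb E[|\Theta_n-\vartheta_n|^2]\ge\mathbb E[|\Theta_n-\theta^*|^2]-r_n,\qquad r_n=\mathbb E\big[(\mathbb E[\Theta_n-\theta^*\mid\mathcal G])^2\big].$$
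By independence,
$$r_n=\iint\mathbb E\big[(\Theta_n^s-\theta^*)(\Theta_n^t-\theta^*)\big]\,\pi(ds)\,\pi(dt).$$
Since $\pi$ is atomless, the diagonal $s=t$ has measure zero. Thus (3), (4), and Fatou's lemma give
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^Nr_n\le\kappa\gamma,\qquad\liminf_{N\to\infty}\frac1N\sum_{n=1}^N\mathbb E[|\Theta_n-\theta^*|^2]\ge c\gamma .$$
Both inequalities in item (ii) follow. ∎
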